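# Tractable Relations with Many Models Have Large Affine Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine lower bound of a knowledge base is a set of its models that can be described by linear equations. We ask how large such a set is guaranteed to be. Consider a constraint language over a finite domain that contains the constants and lies on the tractable side of the Bulatov–Zhuk dichotomy. We show that every relation it defines, with $n$ variables and $2^\ell$ models, contains an affine relation with $2^{\Omega(\ell^2/n)}$ models. When quotients of subdomains are allowed, this property characterizes the tractable side, and the exponent is optimal exactly for the tractable languages that can simulate Horn formulas. For Boolean languages with constants, exactly four orders of growth occur. Finally, suppose that the polymorphisms of the language generate a congruence modular variety. Then $O(n)$ examples from any distribution of linear min-entropy suffice, with high probability, to compute an affine lower bound with $2^{\Omega(n)}$ models in expected polynomial time. No sound learner can do this for Horn formulas.

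## 1 INTRODUCTION

Selman and Kautz [15] approximate a knowledge base from above and from below by formulas that are easier to reason with. Zanuttini [18] proposed to use affine formulas, i.e., systems of linear equations modulo 2. These are always short, and their models can be counted efficiently, which is not true of Horn formulas. He gave algorithms for computing affine bounds of a relation and for learning affine relations. This leaves open whether the lower bound captures a significant part of the knowledge. In general it does not: a relation can have $2^{n/2}$ models and no affine subset with more than two. We ask which kinds of knowledge admit large affine lower bounds.

The closest earlier work comes from circuit complexity. Paturi, Saks and Zane [13] showed that if the models of a 2-CNF formula shatter $d$ variables, then they contain an affine space of dimension $d$. Frankl, Gryaznov and Talebanfard [6] obtained the tight relation between this dimension and the number of models. Both proofs use the implication graph, and the statement about shattered sets fails already for Horn formulas (Example 1). We know of no earlier result for constraint languages in general.

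We show that the answer follows the complexity classification of constraint satisfaction. After some preliminaries (Section 2), we give three ways of extracting an affine relation (Section 3). We then prove the main result (Section 4): for every tractable language with constants, over any finite domain, exponentially many models force an exponentially large affine lower bound. Here "tractable" refers to the algebraic condition of Bulatov [3] and Zhuk [19], so no complexity assumption is involved. For Boolean languages with constants and $1\le\ell\le n/2$, the dimension guaranteed by $2^\ell$ models on $n$ variables is as follows.

| Language (first line that applies) | Guaranteed dimension |
|---|---|
| affine | $\ell$ |
| 2-CNF, or implications and clauses all of one sign | $\Theta(1+\ell/\log(n/\ell))$ |
| Horn or dual Horn | $\Theta(1+\ell^2/n)$ |
| any other | $1$ |

The last two lines extend to all finite domains, once quotients of subdomains are allowed. For the remaining languages, we show that the logarithm of the size of the best lower bound is within a constant factor of the Natarajan dimension. This extends the result of [13], up to a constant, to every language for which it can hold in this setting.

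We finally consider acquisition from examples (Section 5). For congruence modular languages, which include all those with a Mal'tsev or near-unanimity polymorphism, linearly many random examples of linear min-entropy yield exponentially many certified models.

Our algebraic tools come from tame congruence theory [8] and from Szendrei's classification of strictly simple algebras [17]. The two borders that we meet are those at which constraint satisfaction is known to become NP-hard [4] and P-hard [11].

## 2 PRELIMINARIES AND TECHNICAL TOOLS

Let $A$ be a set of $q\ge2$ values. A *relation* is a nonempty set $R\subseteq A^n$. We write $x[j]$ for the $j$th component of a tuple, and $x_I$ and $R_I$ for projections onto a set $I$ of coordinates. The *diameter* of $R$ is the largest Hamming distance between its tuples. Logarithms are in base 2. The letter $c$ denotes positive constants that depend only on $q$ and may change from one occurrence to the next.

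A relation $V$ is *affine* if there are a prime $p$, a finite vector space $E$ over $\mathbb F_p$, subspaces $E_1,\dots,E_n$ and a surjection $v:E\to V$ such that
$$v(z)[j]=v(z')[j]\iff z-z'\in E_j .$$
If the values of variable $j$ are renamed as vectors of $E/E_j$, then $V$ becomes the solution set of a linear system. For $A=\{0,1\}$ this is the usual notion. We let $\operatorname{aff}(R)$ be the maximum of $\log|V|$ over affine $V\subseteq R$.

A *cube* of dimension $d$ is given by a tuple, $d$ disjoint sets of coordinates, and a second assignment to each of these sets. It consists of the $2^d$ combinations, and it is affine.

A *box* of $R$ of dimension $|I|$ is a set $\prod_{j\in I}\{a_j,b_j\}\subseteq R_I$ with all $a_j\ne b_j$. The largest dimension of a box is the Natarajan dimension $\dim R$ [12].

**Example 1** *Let $H_m$ be the relation defined by the Horn formula $\bigwedge_{i<j\le m}(y_{ij}\leftrightarrow x_i\wedge x_j)$. It has at most $m^2$ variables, $2^m$ tuples and Natarajan dimension $m$. Yet $\operatorname{aff}(H_m)=1$. Indeed, an affine plane in $H_m$ would project onto a plane $\{x,x+a,x+b,x+a+b\}$. The four values of $y_{ij}$ would sum to $a_ib_j+a_jb_i$, which is nonzero for some $i<j$ because $a$ and $b$ are independent.*

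An *algebra* $\mathbf A$ is a set of operations on $A$ that contains the projections and is closed under composition. All our algebras are finite and *idempotent*: every operation satisfies $f(a,\dots,a)=a$. A *subpower* is a relation closed under the operations, applied coordinatewise. Let $\Gamma$ be a constraint language containing all constraints $x=a$. The relations definable from $\Gamma$ with conjunction, equality and auxiliary variables are exactly the subpowers of its algebra of polymorphisms (see [4]).

A *factor* of $\mathbf A$ is a homomorphic image of a subalgebra. The algebra is *Taylor* if it has no two-element factor whose operations are all projections. For finite $\Gamma$, satisfiability is polynomial in the Taylor case [3, 19] and NP-complete otherwise [4]. We call a Taylor algebra *Horn-like* if it has a factor $\{0,1\}$ whose operations are exactly the conjunctions of variables, and *Horn-free* otherwise.

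For a subalgebra $B$, a *$B$-polynomial* is an operation on $A$ obtained from an operation of $\mathbf A$ by fixing some arguments to values in $B$. We use the following result ([17, Theorem 6.1], together with [8, Chapter 4] for types 3 and 4).

**Fact A** *Let $B$ be minimal among the subalgebras with at least two elements. Then one of the following holds.*

1. *$|B|=2$, and all operations are projections on $B$.*
2. *$B$ carries an abelian group, and some operation acts on $B$ as $x-y+z$.*
3. *Two $B$-polynomials act as $\wedge$ and $\vee$ on some pair $\{0,1\}\subseteq B$.*
4. *$|B|=2$, and the operations on $B$ are those of a semilattice.*

A *local operation* of $R$ is a list $f=(f_1,\dots,f_n)$ of operations on $A$, of one arity, such that $R$ is closed under applying $f_j$ in each coordinate $j$. Local operations can be composed, and their arguments can be fixed to tuples of $R$. Those of bounded arity take $O(n)$ space.

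A *frame* of $R$ consists of a set $I$ of coordinates, a subalgebra $B$ and, for each $b\in B$, a tuple of $R$ equal to $b$ throughout $I$. Suppose that $R$ is a subpower. Substituting these tuples for the constants turns any $B$-polynomial into a local operation, which acts as that polynomial in every coordinate of $I$. We denote both by the same symbol.

A *retraction* is a map $e$ with $e\circ e=e$. We put $N=q!$, so that $g^N$ is a retraction for every $g:A\to A$, and hence for every unary local operation.

Our algorithms are for a fixed algebra. They may use random bits, and running times are expected times. When a proof gives a lower bound on an expectation, the algorithm repeats the experiment until it reaches half of that bound. This will always take polynomially many trials on average.

Three technical results will be needed. They are proved in the appendix. The first is standard semigroup theory, and the second is a constructive form of a known extension of Sauer's lemma [7, 12].

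**Proposition 1** *Given unary local operations $s_1,\dots,s_m$, one can compute in polynomial time a retraction $e$, which is a possibly empty composition of the $s_i$, such that $(es_ie)^N=e$ for all $i$.*

**Proposition 2** *Given $R\subseteq A^n$, one can find in polynomial time a box of some dimension $d$ such that $|R|\le\sum_{i\le d}\binom ni q^{2i}$.*

**Proposition 3** *Given $R\subseteq A^n$ with $|R|=2^\ell\ge2$, one can find in polynomial time a relation $R'\subseteq R$, obtained by fixing some variables, and a box of $R'$ of dimension $d\ge1$, such that $d^2/w\ge c\ell^2/n$, where $w$ is the diameter of $R'$.*

## 3 EXTRACTION

A box is an affine relation inside a projection of $R$. The difficulty is that the other coordinates may depend on it nonlinearly, as in Example 1. We show how local operations can be used to control them.

### 3.1 Permutations

**Proposition 4 (permutations)** *Let $s_1,\dots,s_m$ be unary local operations of $R$ whose components in $I$ all permute a set $U\subseteq A$. Let $b\in R$ with $b_I\in U^I$, and suppose that the orbit of $b_I$ has at least $2^d>1$ elements. From these data one can compute, in time polynomial in $n$ and $m$, an affine $V\subseteq R$ with $\log|V|\ge cd$.*

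*Proof.* Take $e$ from Proposition 1. The $j$th component of each $es_ie$ permutes $e_j(A)$, so these maps generate a group $G$ acting coordinatewise. On $U^I$ the map $e$ is both a permutation and a retraction, hence the identity. So the $G$-orbit of $e(b)$ has at least $2^d$ elements, and it lies in $R$.

Only primes $p\le q$ divide the size of this orbit. The orbit of $e(b)$ under a Sylow $p$-subgroup is at least as large as the $p$-part of that size. Hence some Sylow subgroup has an orbit $O\subseteq R$ with $\log|O|\ge d/q$. Let $P_0$ be the $p$-group that it induces on
$$\Omega=\{(j,x[j]) : x\in O,\ 1\le j\le n\}.$$
Then $|P_0|\ge|O|$, and the orbits of $P_0$ on $\Omega$ have at most $q$ points.

We next find a large elementary abelian subgroup. Let $P_{i+1}$ be generated by the commutators and $p$th powers in $P_i$, and put $\lambda_i=\log|P_i|$. On each orbit in $\Omega$, the induced group shrinks at every step until it is trivial. Thus $\lambda_{q^2}=0$. Let $i$ be the first index with $\lambda_{i+1}\le\lambda_i/(2\log q)$. Then $\lambda_i\ge c\lambda_0$.

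Fixing a moved point at least halves a group. So some set of at most $\lambda_{i+1}$ points has trivial pointwise stabilizer in $P_{i+1}$. Let $E$ be its pointwise stabilizer in $P_i$. Then
$$\log|E|\ge\lambda_i-\lambda_{i+1}\log q\ge\lambda_i/2 .$$
Moreover $E\cap P_{i+1}=1$, so $E$ embeds in $P_i/P_{i+1}$. Hence $E\cong\mathbb F_p^r$ for some $r$.

It remains to find a large orbit of $E$. The stabilizers $E_\omega$, $\omega\in\Omega$, intersect trivially. So the dual of $E$ has a basis $\chi_1,\dots,\chi_r$ in which each $\chi_k$ vanishes on some $E_{(j_k,a_k)}$. A uniformly random $x\in O$ satisfies $x[j_k]=a_k$ with probability at least $1/q$, and in that case $\chi_k$ vanishes on the stabilizer of $x$. We therefore obtain an $x$ whose orbit $V=Ex$ has at least $p^{r/(2q)}$ elements. This orbit is affine, with $E_j=E_{(j,x[j])}$.

The computations use Sylow subgroups [10], and orders, normal closures, pointwise stabilizers and random elements of permutation groups [16]. All take polynomial time. □

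### 3.2 Switches

We now suppose that each coordinate of a box can be switched on separately. We use only a few of the switches. The others serve to cancel the side effects of these few.

**Proposition 5 (switches)** *Let $I\subseteq X$ be sets of $d\ge1$ and $w$ coordinates, let $0,1$ be distinct values, and let $b\in R$ be $0$ throughout $I$. For $i\in I$, let $s_i$ be a unary local operation of $R$ such that*

- *$s_{i,i}$ maps both $0$ and $1$ to $1$;*
- *$s_{i,j}$ fixes $0$ and $1$ for $j\in I\setminus\{i\}$;*
- *$s_{i,j}$ fixes $b[j]$ for $j\notin X$.*

*From these data one can compute, in time polynomial in $n$, a cube in $R$ of dimension at least $cd^2/w$.*

*Proof.* Each $j\in X$ partitions $I$ into at most $T=q^q$ classes, according to the map $s_{i,j}$. Given $J\subseteq I$, say that $i$ is *exposed* at $j$ if its class is contained in $J$. We want a large $J$ with at most one index exposed at each $j$.

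Put each index in $J$ independently with probability $\rho=d/(2T^3w)$. Two indices are exposed at $j$ only if $J$ contains a class of size at least two, or two singleton classes. This has probability at most $T^2\rho^2$. For every such $j$, delete from $J$ one index of each class contained in $J$. Deletions create no new exposure. The final set has the required property, and its expected size is at least
$$\rho d-T^3\rho^2w=d^2/(4T^3w).$$

For $i\in J$, let $X_i$ be the set of coordinates at which $i$ is exposed. These sets are disjoint. Apply Proposition 1 to the $s_k$ with $k\in I\setminus J$, obtaining $e$. Put $b'=e(b)$ and $g_i=(es_ie)^N$ for $i\in J$.

If $j\in X\setminus X_i$, then $s_{i,j}=s_{k,j}$ for some $k\notin J$, and so $g_{i,j}=e_j$. Every tuple obtained from $b'$ by applying maps $g_i$ is fixed by $e$ and agrees with $b$ outside $X$. Thus $g_i$ changes such a tuple only inside $X_i$. Also, $e_i$ fixes $0$ and $1$ for $i\in J$, so $b'[i]=0$ and $g_i(b')[i]=1$.

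Consequently, for $Z\subseteq J$, applying the $g_i$ with $i\in Z$ to $b'$ gives the tuple that agrees with $g_i(b')$ on $X_i$ for each $i\in Z$, and with $b'$ elsewhere. These tuples form a cube of dimension $|J|$ in $R$. □

### 3.3 Semilattices and lattices

Let $Q$ be a relation with $Q_I=\{0,1\}^I$. A local operation of $Q$ *lifts* the operation that it induces on $\{0,1\}^I$. The iteration in the next proof is the one used to construct pseudo-meet operations in [8, Chapter 4].

**Proposition 6 (semilattices and lattices)** *Let $Q_I=\{0,1\}^I$ with $|I|=d\ge1$, and let $Q$ have diameter at most $w$.*

*(a) If $\vee$ has a lift, then $Q$ contains a cube of dimension at least $cd^2/w$.*

*(b) If both $\vee$ and $\wedge$ have lifts, then $Q$ contains an affine relation with $2^d$ tuples.*

*Given $Q$ and the lifts, these relations can be computed in time polynomial in $|Q|$ and $n$.*

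*Proof.* Suppose that some lift $g$ of the identity does not permute $Q$. Replace $Q$ by the smaller relation $g^N(Q)$, and each given lift $f$ by $g^N\circ f$. The hypotheses are preserved. So we may assume that every lift of the identity permutes $Q$. Its $j$th component then permutes $Q_{\{j\}}$. The algorithm tests only the lifts used below and starts again when a test fails, which happens fewer than $|Q|$ times.

Let $f$ lift any semilattice operation on $\{0,1\}^I$ that has a neutral element $z$. Define
$$x*y=f(\cdot,y)^N(x).$$
This lifts the same operation, and $(x*y)*y=x*y$.

Let $o\in Q$ satisfy $o_I=z$. The maps $x\mapsto x*o$ and $y\mapsto o*y$ lift the identity, so they are permutations. The first is also a retraction, so $x*o=x$ for all $x\in Q$. If $o'_I=z$ as well, then $o*o'=o=o*o$, and so $o'=o$. Hence

(i) *exactly one tuple $o\in Q$ projects onto $z$.*

Now suppose that $(x*y)[j]=o[j]$. By locality,
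$$(o*y)[j]=((x*y)*y)[j]=o[j]=(o*o)[j].$$
The $j$th component of $y\mapsto o*y$ is injective on $Q_{\{j\}}$, so $y[j]=o[j]$. Then $x[j]=(x*o)[j]=(x*y)[j]=o[j]$. Thus $x*y$ differs from $o$ wherever $x$ or $y$ does. Multiplying all the tuples of $Q$ together gives a tuple that differs from $o$ at every nonconstant coordinate. Hence

(ii) *at most $w$ coordinates are nonconstant on $Q$.*

For (a), let $f$ lift $\vee$, and let $a_i\in Q$ project onto the $i$th unit vector. Apply Proposition 5 with $b=o$, with $s_i=f(\cdot,a_i)$, and with $X$ the set of nonconstant coordinates.

For (b), let $z\in\{0,1\}^I$ have complement $\bar z$. The operation $(x\wedge y)\vee(x\wedge\bar z)\vee(y\wedge\bar z)$ is a semilattice operation with neutral element $z$, and it has a lift. By (i), applied to every $z$, the projection $Q\to\{0,1\}^I$ is a bijection.

Through this bijection, equality of the $j$th components becomes an equivalence relation on $\{0,1\}^I$. It is a lattice congruence, because the lifts of $\wedge$ and $\vee$ are local. Every congruence of the lattice $\{0,1\}^I$ is agreement on some subset of $I$. Therefore $Q$ is affine, with $E=\mathbb F_2^I$. □

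## 4 APPROXIMATION

### 4.1 Large affine lower bounds

We can now treat an arbitrary Taylor algebra. We find a box, replace it by a power of a minimal subalgebra, and let Fact A select the construction to use.

**Theorem 7 (lower bounds)** *Let $\mathbf A$ be a Taylor algebra, and let $R\subseteq A^n$ be a subpower with $|R|=2^\ell\ge2$.*

*(a) $R$ contains an affine relation $V$ with $\log|V|\ge c\ell^2/n$. It can be computed from the list of tuples of $R$ in expected polynomial time.*

*(b) If $\mathbf A$ is Horn-free, then $c\dim R\le\operatorname{aff}(R)\le(\log q)\dim R$.*

*Proof.* Consider a subpower $R'$ of diameter $w$ with a box of dimension $d\ge1$. Note that $d\le w$. Some pair $\{a,a'\}$ occurs in the box on a set $I$ of at least $d/q^2$ coordinates. Let $C$ be the subalgebra generated by this pair.

By idempotence, when all coordinates of $R'_I$ but one are fixed, the possible values of the last one form a subalgebra. Treating the coordinates one at a time gives $C^I\subseteq R'_I$. Let $B\subseteq C$ be a minimal subalgebra with at least two elements. Then $B^I\subseteq R'_I$, and $(I,B)$ is a frame. We apply Fact A, whose first case is excluded.

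In case 2, let $t$ act as $x-y+z$ on $B$. Choose $b\in R'$ with $b_I=0$. For $i\in I$, choose $a_i\in R'$ whose projection lies in $B^I$ and is nonzero exactly at $i$. The maps $s_i=t(\cdot,b,a_i)$ act as translations of $B^I$, and the orbit of $b_I$ has at least $2^{|I|}$ elements. Proposition 4 gives $\operatorname{aff}(R')\ge cd$.

In cases 3 and 4, let $Q=\{x\in R':x_I\in\{0,1\}^I\}$. In case 3, Proposition 6(b) gives $\operatorname{aff}(R')\ge cd$. In case 4, name the elements so that the semilattice operation is $\vee$. Proposition 6(a) then gives $\operatorname{aff}(R')\ge cd^2/w$.

In every case we compute an affine relation of logarithmic size at least $cd^2/w$. The relation $R'$ of Proposition 3 is a subpower, by idempotence. This proves (a).

If $\mathbf A$ is Horn-free, case 4 does not occur. Taking $R'=R$ gives the first inequality of (b).

For the second, let $V\subseteq R$ be affine. We may assume that $\bigcap_jE_j=0$. Choose $I$ minimal with $\bigcap_{j\in I}E_j=0$, so that $|V|\le q^{|I|}$. For each $i\in I$ there is a vector $z_i\notin E_i$ that lies in $E_j$ for all other $j\in I$. The subset sums of the $z_i$ give a box on $I$. □

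The constant in (a) depends only on $q$. So the theorem also limits disjunctions of tractable formulas, even when each disjunct has its own language and arbitrarily many auxiliary variables. If $F\subseteq A^n$ is a union of $t$ subpowers of Taylor algebras on $A$, then
$$t\ge|F|\cdot2^{-O(\sqrt{n\operatorname{aff}(F)})}.$$

### 4.2 Classification

For integers $1\le\ell\le n/2$, let $\alpha_{\mathbf A}(n,\ell)$ be the minimum of $\operatorname{aff}(R)$ over the $n$-place subpowers $R$ of factors of $\mathbf A$ with $|R|\ge2^\ell$.

Factors must be included. On the domain $\{0,1\}^2$, take the constants together with an NP-hard language that constrains only first components. The second components then supply large cubes, although they carry no knowledge.

**Theorem 8 (classification)** *With implied constants depending only on $q$:*

1. *if $\mathbf A$ is Horn-free, then $\alpha_{\mathbf A}(n,\ell)=\Omega(1+\ell/\log(n/\ell))$;*
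2. *if $\mathbf A$ is Horn-like, then $\alpha_{\mathbf A}(n,\ell)=\Theta(1+\ell^2/n)$;*
3. *if $\mathbf A$ is not Taylor, then $\alpha_{\mathbf A}(n,\ell)=1$.*

*Proof.* Any two tuples form an affine relation, so $\alpha_{\mathbf A}\ge1$. Being Taylor and being Horn-free are inherited by factors.

By Proposition 2, $d=\dim R$ satisfies $\ell\le d\log(3q^2n/d)$. With $u=\ell/d$, this reads $u\le\log u+\log(3q^2n/\ell)$. Hence $u=O(\log(n/\ell))$, and Theorem 7(b) gives item 1.

The lower bound in item 2 is Theorem 7(a). For the upper bound, every Horn relation is a subpower of the semilattice factor. Put
$$m=\min(\ell,\lfloor n/(2\ell)\rfloor),\qquad k=\lceil\ell/m\rceil\le2\ell/m .$$
Take the product of $k$ copies of $H_m$. It has at least $2^\ell$ tuples and at most $km^2\le n$ variables, and we pad it with constant variables. An affine subset projects onto at most two tuples in each copy. Its dimension is therefore at most $k\le\max(2,8\ell^2/n)$.

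In item 3, every Boolean relation is a subpower of a factor. Take the classical Sidon set $\{(x,x^3):x\in\mathbb F_{2^\ell}\}$, padded with constants. It contains no plane, since the third powers of four distinct points $x,x+a,x+b,x+a+b$ sum to $ab(a+b)\ne0$. □

In particular, $\mathbf A$ is Taylor if and only if, over its factors, exponentially many tuples always force an exponentially large affine subset. By Example 1, it is Horn-free if and only if $\operatorname{aff}(R)=\Theta(\dim R)$ over its factors.

By Post's classification [14], a Boolean algebra of polymorphisms is Horn-free exactly when it contains $x\oplus y\oplus z$, majority, $x\wedge(y\vee z)$ or $x\vee(y\wedge z)$. These are the first two lines of the table in Section 1. It remains to separate them.

**Proposition 9 (Boolean languages)** *Let $\mathbf A$ be Horn-free on $\{0,1\}$. If all its subpowers are affine, then $\alpha_{\mathbf A}(n,\ell)=\ell$. Otherwise $\alpha_{\mathbf A}(n,\ell)=\Theta(1+\ell/\log(n/\ell))$.*

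*Proof.* The first claim is immediate, and the lower bound in the second is Theorem 8.

With constants, a non-affine relation defines one of $x\to y$, $x\vee y$ and $\neg x\vee\neg y$ [5, Chapter 5]. Impose this constraint on all pairs $i<j$ of $m-1$ variables. The result has $m$ tuples, which are affinely independent.

Take $t=\min(\ell,\lfloor\log(n/\ell)\rfloor)$, $m=2^t$, and the product of $k=\lceil\ell/t\rceil$ copies. It has at least $2^\ell$ tuples and at most $km\le n$ variables. Its affine subsets have dimension at most $k=O(1+\ell/\log(n/\ell))$. □

## 5 LEARNING

The algorithm of Theorem 7 reads all of $R$. We now give it only random examples and ask for time polynomial in $n$. A learner is *sound* if, whatever tuples of a subpower $R$ it receives, its output is contained in $R$. The aim is a large lower bound, which need not cover most of the distribution.

We assume that $\mathbf A$ generates a congruence modular variety. This covers the algebras with few subpowers [1], for which a generating set of $R$ is known to be learnable [9]. It also covers languages with doubly exponentially many relations, such as negative clauses of unbounded length.

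We use the following consequence of [8, Theorems 2.8 and 8.5, Lemmas 4.17 and 4.20]. It holds because minimal sets in such a variety have type 2, 3 or 4 and an empty tail.

**Fact B** *Let $B$ be a subalgebra, and let $a,a'\in B$ be distinct. There are a set $U\subseteq B$ and unary $B$-polynomials $\varphi,e_0$ such that $\varphi(B)=e_0(B)=U$, $\varphi(a)\ne\varphi(a')$, and $e_0$ fixes $U$ pointwise. Moreover, one of the following holds.*

- *Some binary $B$-polynomial makes $U$ a quasigroup, i.e., its left and right translations by elements of $U$ permute $U$.*
- *$U=\{0,1\}$, and two $B$-polynomials act on $U$ as $\wedge$ and $\vee$.*

The examples may take values outside $B$, so we first normalize these polynomials on all of $A$. Among the $B$-polynomial retractions that fix $U$ pointwise, choose $e$ with the smallest image $W=e(A)$. Compose $\varphi$ and the binary operations with $e$, so that they take their values in $W$. Then:

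(†) *A unary $B$-polynomial $g$ that maps $W$ into $W$ and permutes $U$ also permutes $W$.*

Otherwise $(ge)^N$ would contradict the choice of $e$. Applying (†) to $ee_0$, which maps $W\cap B$ into $U$, shows that $W\cap B=U$. We fix these choices once for each triple $(B,a,a')$.

Let $S$ be the subpower generated by the examples. The learner works inside $S$, one frame at a time. On each frame it succeeds, or finds a way to enlarge $B$, or discovers that the examples are compressible.

**Proposition 10 (one frame)** *Let $0<\eta\le1/20$, and let $(I,B)$ be a frame of $S$ with $|I|\ge1/\eta$. Given the examples and the frame, one can reach one of the following outcomes in polynomial time.*

1. *An affine $V\subseteq S$ is found with $\log|V|\ge c\eta^2|I|^2/n$.*
2. *A tuple of $S$ is found that lies outside $B$ on at least $\eta|I|$ coordinates of $I$.*
3. *There is a string of $O(n^2)$ bits from which a fixed decoder recovers $x_I$, for each example $x$, given $O(\eta\log(1/\eta)|I|)$ further bits.*

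*The implied constants do not depend on $\eta$.*

*Proof.* We may assume that every example leaves $B$ on fewer than $\eta|I|$ coordinates of $I$, since otherwise we have outcome 2. These positions and their values fit within the budget of outcome 3. The rest of $x_I$ is determined by the tuples $\varphi(x)_I$, for the at most $q^2$ maps $\varphi$ chosen above. It therefore suffices to treat one $\varphi$, and to reach outcome 1, outcome 2, or outcome 3 for the set $Y$ of images $\varphi(x)$ of the examples.

*Merging.* Let $Z\subseteq A$ with $Z_0=Z\cap B$ nonempty. Let $*$ be a $B$-polynomial under which $Z$ and $Z_0$ are closed. Suppose that the product of an element of $Z_0$ and an element of $Z\setminus Z_0$, in either order, is outside $Z_0$. Consider a list of tuples of $S$ with values in $Z$ on $I$. Let $F\subseteq I$ be the set of coordinates where at least one of them leaves $Z_0$. We claim that $|F|\ge4\eta|I|$ yields outcome 2.

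Start from a tuple that is constant on $I$ with value in $Z_0$. Go through the list, and multiply on the right by each tuple with probability $1/2$. For $j\in F$, consider the last listed tuple that leaves $Z_0$ at $j$. If the current value at $j$ is in $Z_0$, multiplying takes it out. If it is not, skipping keeps it out. Later steps also keep it out. So the result leaves $B$ on at least $|F|/2$ coordinates in expectation, which proves the claim.

*The quasigroup case.* By (†), merging applies to the list $Y$, with $Z=W$ and with the quasigroup operation $*$. So we may assume that $|F|<4\eta|I|$. Put $I'=I\setminus F$.

The right translations by the tuples of $Y$ permute $U$ in every coordinate of $I'$. Fix $u\in U$, and let $O$ be the orbit of the constant tuple $u\in U^{I'}$ under the group they generate. If $\log|O|\ge\eta|I|$, Proposition 4 gives outcome 1.

Otherwise, the common string lists $F$ and $O(n)$ generators of the group. Each $y\in Y$ is determined on $I$ by $y_F$ and by the position of $u*y_{I'}$ in $O$. This is outcome 3.

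*The lattice case.* By (†), the maps $x\mapsto x\vee0$ and $y\mapsto0\vee y$ permute $W$. Applying their $(N-1)$th powers to the respective arguments of $\vee$, we may assume that $0$ is neutral for $\vee$ on $W$. Define
$$x\wedge'y=(\cdot\wedge y)^N(x),\qquad x\sqcap y=(x\wedge'\cdot)^N(y),$$
$$h_1(x)=x\wedge'0,\qquad h_2(y)=0\sqcap y .$$
Each $h\in\{h_1,h_2\}$ is a retraction into $W$ that sends $U$ to $0$. So its image $Z$ meets $B$ only in $0$. Merging applies to $Z$ with $x*y=h(x\vee y)$, for which $0$ is neutral.

Call $j\in I$ *bad* if $h_1$ or $h_2$ is nonzero somewhere on $S_{\{j\}}$. The set $S_{\{j\}}$ is generated by the values of the examples at $j$, so we can compute it, together with a tuple of $S$ for each of its elements. Apply $h_1$ to these tuples and merge, and do the same with $h_2$. We obtain outcome 2 unless fewer than $8\eta|I|$ coordinates are bad.

Let $I'$ be the set of good coordinates. We have $1\sqcap1=1$, and
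$$0\sqcap v=v\sqcap0=0\qquad\text{for } j\in I',\ v\in S_{\{j\}}. \tag{1}$$
Define a digraph on $I'$, with an arc $i\to j$ when no $y\in Y$ has $y[i]=1$ and $y[j]=0$.

For $y\in Y$, delete the coordinates where $y$ leaves $U$, of which there are fewer than $\eta|I|$. In the remaining digraph, the set of ones of $y$ is closed under arcs. Let $J(y)$ be a minimal subset of it from which all of it can be reached. There is no arc between distinct elements of $J(y)$.

Suppose that $|J(y)|<\eta|I|$ for all $y\in Y$. The common string lists the bad coordinates and the digraph. Each $y_I$ is determined by $J(y)$, the deleted coordinates, and its values at the bad and deleted coordinates. This is outcome 3.

Otherwise, take $J=J(y)$ with $|J|\ge\eta|I|$. For distinct $i,j\in J$, some tuple of $Y$ is $1$ at $i$ and $0$ at $j$. Fix $i$, and combine $y$ with these tuples using $\sqcap$. By (1), the result $a_i\in S$ is the $i$th unit vector on $J$. Apply Proposition 5 to the maps $s_i(x)=x\vee a_i$, $i\in J$, taking for $b$ the frame tuple of value $0$ and for $X$ the set of all $n$ coordinates. This gives outcome 1. □

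**Theorem 11 (learning)** *Let $\mathbf A$ generate a congruence modular variety, and let $\varepsilon>0$. There are $\delta>0$ and a sound learner, running in expected time polynomial in $n$, with the following property for all large $n$. Let $R\subseteq A^n$ be a subpower, and let $\mu$ be a distribution on $R$ that gives every tuple probability at most $2^{-\varepsilon n}$. From $O(n)$ independent examples drawn from $\mu$, the learner outputs an affine $V\subseteq R$, and $|V|\ge2^{\delta n}$ with probability at least $1-2^{-n^2}$.*

*Proof.* Let $\eta$ be small in terms of $\varepsilon$ and $q$, and choose $L$ with $(1-\eta)^L\le\eta$. We grow a forest of frames. Its roots are the frames $(\{j:x[j]=a\},\{a\})$, where $x$ is the first example.

To process a frame $(I,B)$, apply Proposition 10. In outcome 1, output $V$ and stop. In outcome 3, the frame is a leaf. In outcome 2, with tuple $y$, the frame is split into children as follows.

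- The coordinates $j\in I$ with $y[j]\in B$ form a child with the same subalgebra. It has at most $(1-\eta)|I|$ coordinates.
- For each $a\notin B$, the coordinates $j\in I$ with $y[j]=a$ form a child whose subalgebra is generated by $B\cup\{a\}$. Its frame tuples are generated by $y$ and those of the parent.

We abandon a frame if it results from $L$ consecutive splits that kept the same subalgebra. Since $B$ can grow fewer than $q$ times, the forest has at most $M=q^{q(L+1)}$ leaves. We also abandon the frames with fewer than $\eta n/M$ coordinates. Thus outcome 1 always gives $\log|V|\ge\delta n$ with $\delta=c\eta^4/M^2$. If outcome 1 never occurs, we output a single example. In all cases the output lies in $S$, so the learner is sound.

We count the abandoned coordinates. For each value of $|B|$, the frames at which that value is first reached are disjoint. Each of them loses at most an $\eta$ fraction of its coordinates to the first rule without enlarging $B$. So the first rule abandons at most $q\eta n$ coordinates, and the second at most $\eta n$.

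Suppose that outcome 1 never occurs. Then the $m$ examples can be described by one string of at most $Cn^2$ bits, where $C$ depends only on $\mathbf A$ and $\varepsilon$, followed by $O(\eta\log(1/\eta)n)$ bits for each example. The latter include the values at abandoned coordinates. For small $\eta$ they number at most $\varepsilon n/2$.

We conclude by an Occam argument [2]. At most $2^{Cn^2+\varepsilon nm/2}$ sequences have such a description, and each has probability at most $2^{-\varepsilon nm}$. Taking $m=\lceil2(C+1)n/\varepsilon\rceil$ bounds the probability of failure by $2^{-n^2}$. □

For Horn-like languages, large affine lower bounds exist by Theorem 7, but examples do not reveal them.

**Proposition 12 (Horn relations)** *A learner that is sound for all Horn relations, given polynomially many uniform examples from $\{0,1\}^n$, outputs at most $2^{O(\log^2n)}$ tuples with probability $1-o(1)$.*

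*Proof.* The closure of the $m$ examples under $\wedge$ is a Horn relation, so it contains the output. Put $t=\lceil3\log(m+n)\rceil$. The probability that some $t$ examples share $t$ ones is at most $(mn)^t2^{-t^2}=o(1)$. Otherwise, every conjunction of examples involves fewer than $t$ of them or has fewer than $t$ ones. There are at most $(m+1)^t+(n+1)^t$ such tuples. □

On $\{0,1\}$, each of the four operations listed before Proposition 9 implies congruence modularity. Hence a Boolean language with constants satisfies the conclusion of Theorem 11 if and only if it is Horn-free.

## 6 CONCLUSION

Affine relations form only one of the tractable classes, but they occur inside all the others. In every tractable language with constants over a finite domain, a relation with exponentially many models contains exponentially many that are described by linear equations. Up to passing to factors, no other language has this property. The ability to simulate Horn formulas determines whether the guarantee $\ell^2/n$ can be improved. For Boolean languages it also determines whether such lower bounds can be learned from examples.

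Two questions remain open on larger domains. For Horn-free algebras, we have placed $\alpha_{\mathbf A}(n,\ell)$ only between $\Omega(\ell/\log(n/\ell))$ and the trivial $O(\ell)$, and we do not know which algebras reach the upper end. We also do not know which Horn-free algebras outside the congruence modular case satisfy the conclusion of Theorem 11.

## APPENDIX

This appendix proves the three technical results of Section 2.

*Proof of Proposition 1.* Start with $e$ equal to the identity. While $e'=(es_ie)^N$ differs from $e$ for some $i$, replace $e$ by $e'$. We have $e'_j(A)\subseteq e_j(A)$ for every $j$. If equality holds, then $e'_j$ is the identity on $e_j(A)$, so $e'_j=e'_je_j=e_j$. Hence $\sum_j|e_j(A)|$ decreases at each step, and there are at most $qn$ steps. □

*Proof of Proposition 2.* Following Pajor's proof of Sauer's lemma, we list $|R|$ distinct boxes by induction on $n$. For $n=0$, list the box of dimension 0.

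Otherwise, split $R$ according to the last value, and list boxes of each part on the first $n-1$ coordinates. Suppose that a box is listed exactly for the values $a_1,\dots,a_t$. List the box itself and its $t-1$ extensions by $\{a_1,a_2\},\dots,\{a_1,a_t\}$. This gives $|R|$ distinct boxes of $R$ in polynomial time.

Output a listed box of largest dimension $d$. There are at most $\sum_{i\le d}\binom niq^{2i}$ boxes of dimension at most $d$. □

*Proof of Proposition 3.* We use chaining over scales of distance. Starting from $R_0=R$, we build relations $R_k$ of diameter at most $n/2^k$.

Call a pair of tuples of $R_k$ *far* if its distance exceeds $n/2^{k+1}$. There are fewer than $4^\ell$ far pairs. In any set of far pairs, some coordinate separates at least a $2^{-k-1}$ fraction. A greedy choice therefore gives a set $X_k$ of at most
$$\lceil2^{k+2}\ell\ln2\rceil\le2^{k+2}\ell$$
coordinates that separates all far pairs. Let $R_{k+1}$ be a largest subset of $R_k$ that is constant on $X_k$. After $O(\log n)$ steps a single tuple remains. Hence
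$$\ell\le\sum_k\log|(R_k)_{X_k}| .$$

Apply Proposition 2 to $(R_k)_{X_k}$. This gives a box of $R_k$, of dimension $d_k$. With $\theta=1/(32q^24^k)$, we have
$$|(R_k)_{X_k}|\le\theta^{-d_k}(1+q^2\theta)^{|X_k|}\le\theta^{-d_k}\,2^{\ell/2^{k+2}} .$$
Taking logarithms and summing over $k$ gives
$$\ell/2\le\sum_kd_k\log(32q^24^k).$$
The series $\sum_k2^{-k/2}\log(32q^24^k)$ converges. So $d_k\ge c\ell2^{-k/2}$ for some $k$, and $R'=R_k$ has the required property. □
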